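# Denoising a Large-Vocabulary Random Hierarchy Is NC¹-Hard Across the Class Transition

Claude

*Autonomous unpublished manuscript*

**Significance.** Hierarchical data are the usual explanation for why networks must be deep. But data made by a deep generator might still admit a shallow shortcut. Assuming a standard conjecture of circuit complexity, this work rules out such shortcuts for the Random Hierarchy Model with a fixed rule density and a large vocabulary. For a diffusion model, the obstruction appears at the noise levels where the class is forgotten.

**Abstract.** In forward-backward diffusion experiments on hierarchical data, the class is lost abruptly at a threshold time. We give this transition a computational meaning in the Random Hierarchy Model. The rule density is fixed, the vocabulary is fixed and sufficiently large, and the number $d$ of tokens tends to infinity. We first prove that almost every grammar is universal: any Boolean formula whose depth is at most one eighth of that of the hierarchy can be disguised as a typical sample, whose class is the value of the formula. Hence constant-depth networks of polynomial size cannot keep a constant advantage over random guessing unless $\mathsf{TC}^0=\mathsf{NC}^1$. Under the same hypothesis, they cannot keep their excess denoising loss below $d^{1-\varepsilon}$ on any time interval over which the class passes from retained to lost. For one hidden layer, this holds unconditionally up to width and weights $\exp(d^{\Omega(\varepsilon)})$. When the vocabulary size and the number of rules are powers of two, the obstruction sits at a single time $t^*$. It applies to every interval around $t^*$, whereas at every other fixed time a constant, though very large, depth gives any inverse-polynomial accuracy.

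---

Sclocchi, Favero and Wyart [1] noised images for a time $t$ and then denoised them. They found that low-level features change gradually with $t$, while the class changes suddenly. They reproduced this behavior in the Random Hierarchy Model (RHM) [2], a random grammar with $L$ levels, and explained it with a mean-field theory of belief propagation (BP). They also observed that the two halves of a U-Net resemble the two passes of BP, and asked whether trained networks follow that algorithm.

Behind this question is a more basic one: does a good denoiser have to be deep at all? The depth of the generator does not decide it. A tree of parity gates has many levels, but a single sum evaluates it. Long-range dependence does not decide it either, since one attention layer sees the whole input. One has to exclude every shallow shortcut, including those that work only on typical samples from one particular grammar.

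We do so by showing that typical samples of a large-vocabulary RHM are as hard to parse as arbitrary formulas are to evaluate on worst-case inputs. We then locate the times at which a denoiser meets this difficulty.

### Our contributions

All results concern almost every grammar, with fixed rule density, a large fixed vocabulary, and $L\to\infty$.

*(i) Universality.* Every formula of depth at most $L/8$ has a random encoding as an RHM sample in which, with high probability, each token reads at most one input bit (Theorem 1). Consequently, constant-depth networks of polynomial size can classify the RHM appreciably better than chance if and only if $\mathsf{TC}^0=\mathsf{NC}^1$ (Corollary 1).

*(ii) Hardness across the transition.* Consider a time interval over which the class passes from retained to lost. If such networks reach an excess loss of $d^{1-\varepsilon}$ there, the same collapse follows. For one hidden layer we obtain an unconditional stretched-exponential lower bound (Theorem 2).

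*(iii) Constant depth elsewhere.* When the vocabulary size and the number of rules are powers of two, the interval can be any neighborhood of one time $t^*$. Away from $t^*$, constant depth suffices (Theorem 3).

**Organization of the paper.** Sections 1 and 2 define the networks and the data. Sections 3, 4 and 5 establish *(i)*, *(ii)* and *(iii)*. The longer calculations are in the SI Appendix.

### Related work

**Diffusion on hierarchical data.** The class transition of the RHM was predicted in [1] and linked to a diverging correlation length in [3]. Mei [4] showed that U-Nets with depth proportional to $L$ approximate the optimal denoiser of tree models. Liu et al. [5] relate the loss of the class to the failure of local denoisers. Our lower bounds allow networks that see every token.

**Hierarchical models and depth.** Ren, Dandi, Krzakala and Lee [6] prove that deep networks can learn RHMs. Ren, Wang and Lee [7] separate constant from logarithmic depth for a different class of targets, hierarchical staircase functions. Lower bounds against low-degree polynomials are known for broadcasting on trees [8, 9].

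The closest result is due to Moitra, Mossel and Sandon [10], who asked whether phase transitions on trees have counterparts in circuit complexity. Using a nonsolvable group, they designed a broadcast process whose root is $\mathsf{NC}^1$-hard to guess. We obtain such hardness for random rules, which have no algebraic structure, and extend it to denoising. We know of no earlier lower bound for the RHM that covers all constant depths.

**Methods.** Disguising a computation as a sample whose law depends only on its output is the idea behind garbled circuits and randomized encodings [11–14]. The new step is to show that a random grammar already is such an encoding. The bound for one hidden layer uses the inner-product method [15]. Section 5 adapts the polarization argument of Arıkan and Telatar [16, 17].

## 1. Diffusion models and network depth

### A. Background on denoising

A datum $x$ is a string of $d$ tokens from an alphabet $\mathcal A$ of size $v$, one-hot encoded in $\mathbb R^{dv}$. The forward process and its signal-to-noise ratio are

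$$x_t=e^{-t}x+\sqrt{1-e^{-2t}}\,z,\qquad \gamma(t)=\frac1{e^{2t}-1},$$

with $z$ standard Gaussian. Computing the score is equivalent to computing $\mathbb E[x\mid x_t]$. For a denoiser $u=(u_t)$, define the *excess loss* and the *deficit* on a time interval $I$ by

$$\mathcal E_t(u)=\mathbb E\,\big\|u_t(x_t)-\mathbb E[x\mid x_t]\big\|^2,\qquad \mathcal D_I(u)=\frac12\int_I\mathcal E_t(u)\,|\gamma'(t)|\,dt .$$

This is the weighting of the variational likelihood bound [18], so deficits are measured in nats. On a compact interval of positive times, even $u=0$ has deficit $O(d)$.

### B. Shallow networks and circuits

A family of ReLU networks is *shallow* if its depth is bounded, and its number of units and the magnitudes of its parameters are at most $d^{O(1)}$. A different network may be used for every grammar, every $d$ and, measurably, every $t$. The bounds must be uniform over the times considered.

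A *formula* is a binary tree of AND and OR gates with variables, negated variables or constants at the leaves. The class $\mathsf{NC}^1$ consists of the functions of $N$ bits that have formulas of depth $O(\log N)$. A *threshold circuit* uses negations and gates that test whether at least a given number of their inputs equal one. The class $\mathsf{TC}^0$ consists of the functions with threshold circuits of constant depth and polynomial size. Both classes are nonuniform here. One has $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and the inclusion is conjectured to be strict.

We use the fact that iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$ [19]. So is lookup in a table indexed by $O(\log d)$ bits.

It follows that, for every fixed $A$, a shallow family with polynomially bounded inputs can be evaluated within $d^{-A}$ by threshold circuits of constant depth and polynomial size. It suffices to round all parameters and intermediate values to $O(\log d)$ bits. Conversely, a threshold gate with Boolean inputs is a difference of two ReLUs.

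## 2. Hierarchical generative model of data

A *rule set* $\psi$ assigns to each $a\in\mathcal A$ a set $\psi(a)\subset\mathcal A^s$ of $m$ tuples, with different symbols receiving disjoint sets. A *grammar* is a sequence $\psi_1,\psi_2,\dots$ of independent uniformly random rule sets.

A symbol $a$ at level $\ell$ produces $s$ symbols at level $\ell-1$ by choosing a uniform element of $\psi_\ell(a)$. Continuing independently down to level $0$ gives $s^\ell$ tokens, whose law we call $\mu_\ell^a$. The RHM of depth $L$ draws a uniform class $a$ and then $x\sim\mu_L^a$, so that $d=s^L$.

**Standing assumptions.** The branching factor $s\ge2$ and the rule density $f=m/v^{s-1}\in(0,1)$ are fixed. The vocabulary size is fixed and satisfies $v\ge v_0(s,f)$.

In the forward-backward experiment, a new datum is drawn from the posterior given $x_t$. Let $R_L(t)$ be the probability that it has the original class. The class is *retained* at time $t$ if $R_L(t)\to1$, and *lost* if $R_L(t)\to1/v$.

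A *block* of level $\ell$ is the set $B$ of tokens below one node of that level, and $h_B$ is the symbol at this node. The *truncated denoiser* runs BP separately in each block:

$$u^{(\ell)}_B=\mathbb E[x_B\mid x_{t,B}].$$

In particular, $u^{(L)}$ is the optimal denoiser.

## 3. A random hierarchy encodes every formula

Call a map from bit strings to token strings a *projection* if each token depends on at most one bit.

**Theorem 1.** *There is $\rho=C(s,f)\,v^{-1/8}$ such that the following holds for almost every grammar and all sufficiently large $\ell$. Let $F$ be a formula of depth at most $\ell/8$ on $N$ variables, and let $a_0,a_1\in\mathcal A$. There is a random map $X:\{0,1\}^N\to\mathcal A^{s^\ell}$ such that*

1. *for every input $\omega$, the string $X(\omega)$ has law exactly $\mu_\ell^{a_{F(\omega)}}$;*
2. *with probability at least $1-\rho^\ell$, the map $X$ is a projection.*

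We take $v_0$ large enough that $\rho\le 1/(2s)$.

The construction descends the tree two levels at a time. Let $\psi$ and $\psi'$ be consecutive rule sets, with $\psi$ above. An *expansion* of a symbol $b$ consists of children $(c_1,\dots,c_s)\in\psi(b)$ and grandchildren $(g_{i1},\dots,g_{is})\in\psi'(c_i)$. Every symbol has $m^{s+1}$ expansions, and the RHM picks one uniformly.

The next lemma says that a symbol depending on two bits can usually be expanded so that no grandchild depends on both.

**Lemma 1.** *Fix four symbols $b_e$, indexed by $e=(\alpha,\beta)\in\{0,1\}^2$ and not necessarily distinct. For each $(\psi,\psi')$ there is a coupling $(\xi_e)$ in which each $\xi_e$ is a uniform expansion of $b_e$, with the following property. Say that the coupling succeeds if every grandchild, as a function of $e$, depends on $\alpha$ alone or on $\beta$ alone. Then the probability of failure, averaged over $(\psi,\psi')$, is at most $p=C_0(s,f)\,v^{-1/2}$.*

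The reason is a count. Given one expansion, let two grandchildren vary with $\alpha$ and two with $\beta$. This gives about $v^4$ choices. Obtaining the three other prescribed symbols at the top costs a factor of order $v^{-3}$, so many choices remain. SI Appendix 1 gives the proof.

**Proof of Theorem 1.** Put $H=2\lfloor\ell/8\rfloor$. Each of AND and OR can be written with two layers of NAND gates and constants. Hence every formula of depth at most $\ell/8$ is obtained from the complete NAND tree of depth $H$ by substituting literals and constants for its leaves. Such substitutions preserve projections, so it suffices to treat this one tree.

We process the hierarchy in $J=\lfloor\ell/2\rfloor$ rounds of two levels each. An *unfinished* node carries a gate of the NAND tree and a table $(b_e)$. Its symbol on input $\omega$ is $b_e$, where $e$ is the pair of values entering that gate. The root carries the output gate and the table $b_e=a_{\mathrm{NAND}(e)}$.

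In each round, sample the coupling of Lemma 1 independently at every unfinished node. On input $\omega$, the node uses the expansion $\xi_e$. There are two cases.

- If the coupling fails, each grandchild is still a function of $e$. It keeps the same gate and receives a new table.
- If the coupling succeeds, each grandchild is a function of one wire entering the gate. If this wire is the output of another gate, the grandchild is a function of the two inputs of that gate and now carries it. If the wire is a variable, the grandchild is *finished*.

Below a finished node, draw an independent subtree for each possible symbol and use the one selected by $\omega$. All its tokens then depend on one variable. Complete the nodes left after the last round in the same way.

Fix $\omega$ and condition on all earlier rounds. The current nodes receive independent uniform expansions of their symbols, which is exactly the RHM recursion. This proves property 1.

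The map is a projection if every downward path sees $H$ successes. A path that does not has at least $J-H+1\ge\ell/4$ failures. Now average over the grammar as well. The table at a node is independent of the two rule sets about to be used there. So each attempt on a fixed path fails with conditional probability at most $p$, given the earlier rounds. We may assume $p\le1$. A union bound over paths and sets of failed rounds gives

$$\mathbb E_{\rm grammar}\,\Pr(X\text{ is not a projection})\le s^{\ell}\,2^{J}p^{\ell/4}\le(2sp^{1/4})^\ell .$$

Set $\rho=4sp^{1/4}$. By Markov's inequality, the grammars for which property 2 fails for some pair $(a_0,a_1)$ have probability at most $v^22^{-\ell}$. The Borel–Cantelli lemma finishes the proof. ∎

Any test that tells two symbols apart can now be used to evaluate formulas.

**Lemma 2.** *Let $j$ be a level at which Theorem 1 holds. Let $T:\mathcal A^{s^j}\to[0,1]$ be a random function whose realizations are computed, in binary, by threshold circuits of depth $D$ and size $S$. Suppose its means under $\mu_j^{a_0}$ and $\mu_j^{a_1}$ differ by at least $3\rho^j$. Then every formula of depth at most $j/8$ has a threshold circuit of depth $D+O(1)$ and size $(S\rho^{-j})^{O(1)}$.*

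**Proof.** The formula has $N\le2^{j/8}$ relevant variables. Draw $X$ independently of $T$, conditioned on being a projection. The conditioning changes $\mathbb E\,T(X(\omega))$ by at most $\rho^j$. Thus a gap of at least $\rho^j$ separates the means with $F(\omega)=0$ from those with $F(\omega)=1$.

Average $O(N\rho^{-2j})$ independent copies and compare the result with the middle of the gap. By Hoeffding's inequality and a union bound, some choice of the copies is correct for all $2^N$ inputs. Fix it. Each one-hot coordinate of a projection is a literal or a constant, so this is the required circuit. ∎

**Rounding.** We apply Lemma 2, with $j\le L$, to tests built from a shallow network. The Gaussian noise and any tokens outside the tested subtree are part of the randomness of $T$. Set $T=0$ if a noise coordinate exceeds $d$ in magnitude, and round as in Section 1.B. Since $\rho^L$ is an inverse power of $d$, this can be done while changing each mean by at most $\rho^L/2$. So for such tests a difference of $4\rho^j$ suffices, and the resulting circuit has constant depth and size $d^{O(1)}$.

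A *classifier* is a network followed by a softmax. Its *accuracy* is the mean probability that it assigns to the true class.

**Corollary 1.** *For almost every grammar, a shallow family of classifiers with accuracy above $1/v+4\rho^L$ on clean data for all large $L$ exists if and only if $\mathsf{TC}^0=\mathsf{NC}^1$. The "only if" part also holds for noised data.*

**Proof.** Let $q_a$ be the outputs, let $\mathbb E_a$ be the mean over class $a$, and fix a symbol $o$. Since $\sum_a\mathbb E_oq_a=1$, the assumed accuracy gives an $a$ with $\mathbb E_aq_a-\mathbb E_oq_a>4\rho^L$. By Lemma 2, all formulas of depth $L/8$ have threshold circuits of constant depth and size $2^{O(L)}$. This is the collapse.

Conversely, parsing the tree computes the class with a bounded fan-in circuit of depth $O(L)$. So the class is an $\mathsf{NC}^1$ function, and a collapse would give a shallow classifier. ∎

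## 4. Denoising across the class transition

**Theorem 2.** *The following holds for almost every grammar. Let $0<t_1<t_2<\infty$, and suppose the class is retained at $t_1$ and lost at $t_2$. Let $I=[t_1,t_2]$ and $\varepsilon\in(0,1)$.*

*(a) If a shallow family of denoisers has $\mathcal D_I(u)\le d^{1-\varepsilon}$ for all large $L$, then $\mathsf{TC}^0=\mathsf{NC}^1$.*

*(b) Let $c=\varepsilon/(100\log_2s)$. For all large $L$, every denoiser with one hidden ReLU layer, whose width and parameter magnitudes are at most $\exp(d^{c})$, has $\mathcal D_I(u)>d^{1-\varepsilon}$.*

A denoiser never has to output the class, so Corollary 1 does not apply directly. We compare it with the truncated denoiser instead. Nearly all of the cost of truncation is paid inside $I$, as SI Appendix 2 shows.

**Lemma 3.** *In the setting of Theorem 2, for all large $L$ there is $\ell\in[\varepsilon L/4,\varepsilon L/2]$ such that*

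$$\mathcal D_I(u^{(\ell)})\ge\frac{\log(1/f)}{2s}\,d\,s^{-\ell}.$$

*The deficit of $u^{(\ell)}$ over all times outside $I$ is $o(d\,s^{-\ell})$.*

**Proof of Theorem 2.** Take this $\ell$ and put $n=s^\ell$. Suppose that for every $t\in I$ and every block $B$ of level $\ell$,

$$\mathbb E\|x_B-u_B\|^2\ \ge\ \mathbb E\|x_B-u_B^{(\ell)}\|^2-8svn\rho^\ell. \tag{1}$$

Summing over blocks and integrating gives

$$\mathcal D_I(u)\ge\mathcal D_I(u^{(\ell)})-4sv\,\gamma(t_1)\,d\rho^\ell .$$

Since $\rho\le1/(2s)$ and $ds^{-\ell}\ge d^{1-\varepsilon/2}$, Lemma 3 yields $\mathcal D_I(u)>d^{1-\varepsilon}$ for large $L$. SI Appendix 3 proves (1) for the networks in (b), which establishes that part.

For (a), it follows that (1) fails for some $t$ and $B$ at every large $L$. Clip the outputs to $[0,1]$. This only lowers the loss, so (1) still fails. Consider the test

$$T=\frac{\|x_B-u_B\|^2}{nv}\in[0,1].$$

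The complement of $B$ is a disjoint union of subtrees, $s-1$ of each height $j=\ell,\dots,L-1$. Condition on $h_B$ and on their root symbols. The block and these subtrees are then independent, and each subtree has a law $\mu_j^a$.

Fix a symbol $o$, and replace the subtrees one at a time by independent samples from $\mu_j^o$. At the end, the input outside $B$ is independent of the block, whose marginal law is unchanged. After averaging over the conditioning, the loss on $B$ is therefore at least that of $u_B^{(\ell)}$.

If every replacement at height $j$ changed the conditional mean of $T$ by at most $4\rho^j$, the total change would be at most $8s\rho^\ell$, and (1) would hold. So some replacement, at a height $j\ge\varepsilon L/4$, changes it by more. By Lemma 2, every formula of depth at most $\varepsilon L/32$ has a threshold circuit of constant depth and size $2^{O(L)}$. This holds for all large $L$, so $\mathsf{TC}^0=\mathsf{NC}^1$. ∎

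Part (a) uses only that the denoiser can be evaluated by threshold circuits of constant depth and polynomial size. It therefore also covers constant-depth transformers with logarithmic precision [20].

## 5. Denoising away from the class transition

**Theorem 3.** *Suppose in addition that $v$ and $m$ are powers of two. For almost every grammar there is $t^*\in(0,\infty)$ with the following properties.*

*(a) The class is retained for $t<t^*$ and lost for $t>t^*$. Thus Theorem 2 applies whenever $0<t_1<t^*<t_2<\infty$.*

*(b) Let $I\subset(0,\infty)\setminus\{t^*\}$ be a compact interval, and let $A>0$. Some shallow family has $\mathcal E_t(u)\le d^{-A}$ for all $t\in I$ and all large $L$. Its depth depends only on $s,v,m$. One hidden layer reaches the same accuracy with width and parameters $\exp((\log d)^{O(1)})$.*

Let $P_a$ be the density of a noised block of level $\ell$, given that its root is $a$. Define

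$$Z_\ell(t)=\max_{a\ne a'}\int\sqrt{P_aP_{a'}},\qquad V_\ell(t)=\max_{a,a'}\mathrm{TV}(P_a,P_{a'}),$$

where TV is total variation distance. A small $Z_\ell$ means that the root can be read from the noised block. A small $V_\ell$ means that it has almost no effect on it. The following lemmas are proved in SI Appendices 4 and 5.

**Lemma 4.** *Under the assumptions of Theorem 3, there is $\kappa=\kappa(s,v,m)>0$ such that almost every grammar has a $t^*\in(0,\infty)$ with the following property. If $t<t^*$, then $Z_\ell(t)\le\exp(-2^{\kappa\ell})$ for all large $\ell$. If $t>t^*$, the same bound holds for $V_\ell(t)$.*

**Lemma 5.** *Uniformly for $t$ in a compact subset of $(0,\infty)$ and for $\ell\le L$:*

*(a) $\mathcal E_t(u^{(\ell)})=O\big(d\,\min(Z_\ell,V_\ell)\big)$.*

*(b) For every $A$, the map $u^{(\ell)}$ can be approximated within mean squared error $d^{-A}$ by a network of depth $O(1+\ell/\log L)$, with polynomial size and parameters. The depth does not depend on $A$ or $t$. If $\ell=O(\log L)$, one hidden layer with width and parameters $\exp((\log d)^{O(1)})$ also suffices.*

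**Proof of Theorem 3.** Let $\bar P$ be the average of the $P_a$. Bayes' rule gives

$$1-R_\ell=\frac1{v^2}\sum_{a\ne a'}\int\frac{P_aP_{a'}}{\bar P}\le vZ_\ell,\qquad vR_\ell-1=\frac1v\sum_a\chi^2(P_a\,\|\,\bar P)\le2vV_\ell. \tag{2}$$

Together with Lemma 4, this proves (a).

For (b), take $\ell=\lceil(2/\kappa)\log_2L\rceil$. By data processing, $Z_\ell$ is nondecreasing in $t$ and $V_\ell$ is nonincreasing. So Lemma 4 holds uniformly on $I$. Lemma 5(a) gives $\mathcal E_t(u^{(\ell)})=O(de^{-L^2})$, and Lemma 5(b) supplies the networks. ∎

Taking $\ell=L$ in Lemma 5(b) shows that depth $O(L/\log L)$ and polynomial size suffice near $t^*$ as well. The obstruction in Theorem 2 is thus removed by adding depth.

The proof of Lemma 4 uses rare sequences of rule sets, which recur in a grammar with unboundedly many levels. For this reason it gives $t^*>0$ even when $sf>1$, where the mean-field theory of [1] has no retained phase. For the same reason, $\kappa$ is extremely small and the constant depth in Theorem 3 is extremely large. Theorems 1 and 2 and Lemma 3 do not use these rare levels.

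## Conclusions

With a fixed rule density and a large vocabulary, typical samples of a random hierarchy encode arbitrary formulas of comparable depth. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, this excludes shallow classifiers, and it excludes shallow denoisers across the class transition. When $v$ and $m$ are powers of two, $t^*$ is then the only positive time around which denoising needs unbounded depth. For one hidden layer the contrast is unconditional in that case: quasi-polynomial width and weights suffice away from $t^*$, while stretched-exponential ones are needed around it.

Our proof needs $v\gg f^{-9}$, so it does not cover the small vocabularies simulated in [1], or grammars with very few rules per symbol. The lower bound holds on intervals around $t^*$, and we make no claim at the exact time $t^*$. It also concerns the accuracy of the denoiser rather than the quality of the samples, since many steps of a shallow network form a deep computation. Whether sampling steps can replace layers near the transition remains open.

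# Supporting Information

## SI Appendix 1. Separating two bits: proof of Lemma 1

Constants in this section depend only on $s$ and $f$.

**Squares.** A *square* is a family $\sigma=(\sigma_e)$ of four arrays of children and grandchildren with the following form:

- $c_1$ and $c_2$ depend on $e=(\alpha,\beta)$;
- $g_{11}$ and $g_{21}$ depend only on $\alpha$;
- $g_{12}$ and $g_{22}$ depend only on $\beta$;
- all other entries are constant.

We also require its $s+6$ child symbols to be distinct, and its $s^2+4$ grandchild symbols to be distinct. The square is *valid* if $\sigma_e$ is an expansion of $b_e$ for every $e$.

Let $\nu_e(\xi)$ count the valid squares with $\sigma_e=\xi$. Put $\lambda=f^9v$ and $K=m^{s+1}$, and let $\langle\cdot\rangle_e$ be the average over the $K$ expansions of $b_e$. We first prove

$$\mathbb E_{\psi,\psi'}\big\langle|\nu_e/\lambda-1|\big\rangle_e=O(v^{-1/2}). \tag{3}$$

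**First moment.** A *condition* states that a given tuple has a given parent in $\psi$ or in $\psi'$. Rules are sampled without replacement, and $m\ge fv$. Hence any bounded number $j$ of conditions, involving distinct tuples within each rule set, hold with probability $(f/v)^j(1+O(1/v))$.

Call an array $\xi$ *generic* if its children are distinct and its grandchildren are distinct. There are $v^{s+s^2}(1-O(1/v))$ generic arrays, and each is an expansion of $b_e$ under $s+1$ conditions. So the expected fraction of expansions that are not generic is $O(1/v)$.

Fix a generic $\xi$ and condition on its being an expansion of $b_e$. Completing it to a square requires ten new symbols: six children and four grandchildren. Validity requires nine new conditions: three in $\psi$, and three in $\psi'$ below each of the first two children. Therefore

$$\mathbb E\,\nu_e(\xi)=v^{10}(f/v)^9\,(1+O(1/v))=\lambda\,(1+O(1/v)).$$

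**Second moment.** We claim that every nonempty subset $S$ of the nine conditions mentions at least $|S|+1$ of the ten new symbols.

Suppose $S$ has $j_0$ conditions in $\psi$ and $j_i$ conditions below child $i\in\{1,2\}$. It mentions at least $\max(j_0,j_i)$ new values of $c_i$, and at least $\min(j_i,2)$ new grandchildren below $c_i$. So the number of new symbols, minus $|S|$, is at least

$$\sum_{i=1}^2\big[\max(j_0,j_i)+\min(j_i,2)-j_i\big]-j_0\ \ge\ \sum_{i=1}^2\min\{2,\max(j_0,j_i)\}-j_0 .$$

For $j_0\in\{1,2,3\}$, this is at least $2\min(2,j_0)-j_0\ge1$. For $j_0=0$, it is at least $1$ because $S$ is nonempty. This proves the claim.

Now sum over ordered pairs of completions. Pairs that assign two different parents to one tuple contribute zero. Pairs with no common condition contribute at most $\lambda^2(1+O(1/v))$.

In the remaining pairs, the second completion shares a nonempty set $S$ of its conditions with the first. Given the first, all symbols mentioned in $S$ are determined up to $O(1)$ choices. These pairs contribute

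$$O\big(v^{10}\cdot v^{10-|S|-1}\cdot v^{-(18-|S|)}\big)=O(v)=O(\lambda^2/v).$$

Thus $\mathbb E(\nu_e(\xi)/\lambda-1)^2=O(1/v)$. Apply Cauchy–Schwarz and average over $\xi$, noting that $\nu_e=0$ on arrays that are not generic. This gives (3).

**Exact marginals.** Give each valid square the weight

$$w(\sigma)=\frac1{K\max\{\lambda,\ \max_e\nu_e(\sigma_e)\}}.$$

Each of the four marginals of $w$ is at most $1/K$ at every expansion. Moreover,

$$w(\sigma)\ge\frac1{K\lambda}\Big[1-\sum_e\Big(1-\frac{\lambda}{\nu_e(\sigma_e)}\Big)_+\Big].$$

Summing over valid squares, the total mass $1-\delta$ of $w$ satisfies

$$1-\delta\ \ge\ \langle\nu_{00}/\lambda\rangle_{00}-\sum_e\big\langle(\nu_e/\lambda-1)_+\big\rangle_e\ \ge\ 1-\sum_e\big\langle|\nu_e/\lambda-1|\big\rangle_e .$$

Subtract each marginal of $w$ from the corresponding uniform law. This leaves four nonnegative measures of mass $\delta$. With probability $1-\delta$, draw a square proportionally to $w$. Otherwise draw the four expansions independently from the normalized remainders.

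All four marginals are now exactly uniform. Every square is a success, and (3) gives $\mathbb E\,\delta=O(v^{-1/2})$. ∎

## SI Appendix 2. The cost of truncation: proof of Lemma 3

Write $y=x_t$. Let $M=ds^{-\ell}$ be the number of blocks, and let $h=(h_B)$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Since the blocks are independent given $h$,

$$\Theta(t):=\sum_B\mathsf I(x_B;y_B)-\mathsf I(x;y)=\sum_B\mathsf I(h_B;y_B)-\mathsf I(h;y).$$

The I-MMSE identity [21] states that the derivative of $\mathsf I(x;\sqrt\gamma\,x+z)$ in $\gamma$ is half the minimum mean squared error. Applying it to $x$ and to every $x_B$ gives

$$\mathcal D_{[t,t']}(u^{(\ell)})=\Theta(t)-\Theta(t').$$

The limiting values are $\Theta(0)=\sum_B\mathsf H(h_B)-\mathsf H(h)$ and $\Theta(\infty)=0$.

**Outside $I$.** The channel from $h_B$ to $y_B$ is the class channel of the RHM of depth $\ell$. At $t_1$, posterior sampling under the uniform prior decodes every symbol with error at most $v(1-R_\ell(t_1))$, which tends to zero. Fano's inequality gives

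$$\Theta(0)-\Theta(t_1)\le\sum_B\mathsf H(h_B\mid y_B)=o(M).$$

At $t_2$, whatever the law of $h_B$, the second identity in (2) gives

$$\mathsf I(h_B;y_B)\le\max_a\chi^2(P_a\,\|\,\bar P)\le v\,(vR_\ell(t_2)-1)\to0.$$

Hence $\Theta(t_2)=o(M)$. It remains to find $\ell$ with $\Theta(0)\ge M\log(1/f)/s$.

**The total cost.** The string $h$ determines the class and all rule choices above level $\ell$. Therefore

$$\mathsf H(h)=\log v+\frac{M-1}{s-1}\log m=M\log v-\frac{M-1}{s-1}\log\frac1f. \tag{4}$$

Let $\pi$ be the marginal law of a node and $\pi'$ that of its parent. Two distinct random rules agree at a given position with probability at most $1/v$. Averaging over the rule set between the two nodes thus gives

$$\mathbb E\|\pi\|_2^2\le \frac1v+\frac{\|\pi'\|_2^2}{m}.$$

Apply this twice, and use $\log v-\mathsf H(\pi)\le v\|\pi\|_2^2-1$. Conditionally on all rule sets above $\psi_{\ell+2}$, we get

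$$\mathbb E\,[\log v-\mathsf H(h_B)]\le \frac1m+\frac v{m^2}=O(1/v).$$

Call $\ell$ *good* if the average of $\log v-\mathsf H(h_B)$ over its blocks is at most twice this bound. This event depends only on $\psi_{\ell+1},\dots,\psi_L$. By Markov's inequality, its conditional probability is at least $1/2$.

Examine every second level from the top down. A range of levels whose length is proportional to $L$ then has no good level with probability $2^{-\Omega(L)}$. Apply Borel–Cantelli to the ranges whose endpoints are rational multiples of $L$. Almost surely, for every $\varepsilon$ and all large $L$, there is a good $\ell\in[\varepsilon L/4,\varepsilon L/2]$.

For this $\ell$, (4) gives

$$\Theta(0)\ge\frac{M-1}{s-1}\log\frac1f-O(M/v)\ge \frac Ms\log\frac1f,$$

once $v\ge v_0$ and $L$ is large. ∎

## SI Appendix 3. One hidden layer: proof of inequality (1)

Let $W=\exp(d^c)$ bound the width and the parameters. We apply Theorem 1 to the inner product modulo two,

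$$\mathrm{IP}(\omega',\omega'')=\sum_{i=1}^N\omega'_i\omega''_i \bmod 2 .$$

For $N$ a power of two, it has a formula of depth $1+2\log_2N$. We may therefore take $N\ge2^{\ell/16-2}\ge 2^{\varepsilon L/64-2}$. In particular, $\log W=o(N)$.

Condition on the root symbols as in Section 4. Consider an outer subtree of height $j$ with root $a$, and take $(a_0,a_1)=(o,a)$. For $b\in\{0,1\}$, let $Q^b$ be the law of $X(\omega)$ when $X$ is conditioned to be a projection and $\omega$ is uniform on $\mathrm{IP}^{-1}(b)$. Theorem 1 gives

$$\mu_j^a\ge(1-\rho^j)\,Q^1,\qquad \mathrm{TV}(Q^0,\mu_j^o)\le\rho^j. \tag{5}$$

**Replacing $Q^1$ by $Q^0$.** Fix the projection, the other tokens and the noise. Each preactivation is then a function of $\omega'$ plus a function of $\omega''$. Both parts are bounded by some $G=O(Wd(1+\|z\|_\infty))$, which we take to be at least $1$. The loss $\|x_B-u_B\|^2$ is a linear combination of products of at most two hidden units, and the magnitudes of its coefficients sum to $(Wd)^{O(1)}$.

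Lindsey's lemma [15] states that, for uniform $\omega$ and functions $\phi,\chi$ bounded by $1$,

$$\big|\mathbb E\,\phi(\omega')\chi(\omega'')(-1)^{\mathrm{IP}(\omega)}\big|\le2^{-N/2}.$$

In a product of two units, round the two parts that depend on $\omega'$ to multiples of $\eta=2^{-N/6}$. This changes the product by $O(G\eta)$. The rounded product is a sum of $O(G^2/\eta^2)$ terms, each an indicator of $\omega'$ times a function of $\omega''$ bounded by $O(G^2)$. So the product has correlation $O(G^42^{-N/6})$ with $(-1)^{\mathrm{IP}}$.

Since $\Pr(\mathrm{IP}=1)=\tfrac12-2^{-N-1}$, its means on $\mathrm{IP}^{-1}(0)$ and $\mathrm{IP}^{-1}(1)$ differ by the same order. Now average over the variables that were fixed. Replacing $Q^1$ by $Q^0$ in one subtree changes the expected loss by at most $(Wd)^{O(1)}2^{-N/6}$. Over all $O(L)$ subtrees, the total is below $\rho^L$ for large $L$.

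**Conclusion.** Make three changes in turn.

1. Replace every $\mu_j^a$ by $Q^1$. The loss is nonnegative, so by (5) its original mean is at least $1-2s\rho^\ell$ times its new mean.
2. Replace every $Q^1$ by $Q^0$. This changes the mean by at most $\rho^L$.
3. Clip the outputs to $[0,1]$, which only lowers the loss, and replace every $Q^0$ by $\mu_j^o$. By (5), the replacement changes the mean by at most $2svn\rho^\ell$.

The outside is now independent of the block. So the final loss, averaged over the root symbols, is at least $\mathbb E\|x_B-u_B^{(\ell)}\|^2$. This last quantity is at most $n$, and the three estimates give (1). ∎

## SI Appendix 4. Polarization of the levels: proof of Lemma 4

Write $v=2^k$ and $f=2^{-r}$, with $k\ge2r+1$ by the choice of $v_0$. Identify $\mathcal A$ with $\mathbb F_2^k$, and call its coordinates *tracks*. We use two kinds of rule on a track.

- *Sum:* the $s$ child bits add up to the parent bit.
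- *Repeat:* the first two child bits equal the parent bit, and the others are free.

Choosing repeat on $r$ tracks and sum on the others gives a rule set with exactly $m$ rules per symbol. Under such rule sets, the tracks evolve independently. Every finite sequence of rule sets has positive probability in the RHM.

**Step 1: a sequence that squares $Z$ and $V$.** For any rule set,

$$Z_{\ell+1}\le mZ_\ell,\qquad V_{\ell+1}\le sV_\ell.$$

The first bound uses subadditivity of the square root and the disjointness of the rules. The second uses subadditivity of total variation over products.

Fix a sequence $\mathcal W$ of $k$ rule sets in which every track is repeat at least once and sum at least once. Shifting the repeat tracks cyclically achieves this.

Across $\mathcal W$, strings generated by different top symbols differ in at least two positions. Indeed, a difference on a track always passes to at least one child, and it passes to two at a repeat level. The argument for the first bound now gives $Z_{\ell+k}=O(Z_\ell^2)$.

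Also, each single bottom symbol of $\mathcal W$ is uniform whatever the top symbol, because of the sum levels. Write each density at level $\ell$ as $P_b=P_0+\Delta_b$, with $\|\Delta_b\|_1\le2V_\ell$. Expand the product over the $s^k$ bottom symbols and average over them. The terms of order zero and one in $\Delta$ do not depend on the top symbol. Hence $V_{\ell+k}\le3^{s^k}V_\ell^2$.

**Step 2: small values keep shrinking.** Cut the levels into consecutive groups of $k$. Each group equals $\mathcal W$ independently, with some probability $q>0$. Let $S_i$ count such groups among the first $i$.

Let $\zeta_i$ stand for either $-\log Z_{ik}$ or $-\log V_{ik}$. By Step 1, there is a constant $\Lambda$ with

$$\zeta_{i+1}\ge2^{S_{i+1}-S_i}\zeta_i-\Lambda .$$

Define

$$\Gamma_j=1+\Lambda\sum_{i>j}2^{-(S_i-S_j)}.$$

This variable is almost surely finite and independent of the first $j$ groups, and its law does not depend on $j$. Iterating the recursion shows that

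$$\zeta_j\ge\Gamma_j\quad\Longrightarrow\quad\zeta_i\ge2^{S_i-S_j}\ \text{ for all }i\ge j. \tag{6}$$

Since $S_i/i\to q$, the right side gives the decay claimed in Lemma 4, with $\kappa=q/(2k)$. Levels inside a group cost only a bounded factor.

Fix $\delta\in(0,1)$ such that $\Pr(\Gamma_0\le\log(1/\delta))\ge1/2$.

**Step 3: any confusion can be amplified.** Suppose $Z_\ell>\delta$. We construct a sequence of further rule sets, with length depending only on $\delta,s,v$, after which $V\le\delta$.

Some pair $a\ne a'$ has $\int\min(P_a,P_{a'})\ge\eta:=\delta^2/2$, by Cauchy–Schwarz. By relabeling the children in the first new rule set, we may take this pair to be $0$ and the first basis vector $\mathbf e_1$. The observation below a node of level $\ell$ can then be simulated from a more informative one. That observation shows the symbol itself, except that $0$ and $\mathbf e_1$ are each replaced by a star with probability $\eta$.

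Add $j\ge2$ levels in which track $1$ is always sum, and whose two lowest levels have disjoint sets of repeat tracks. Every bottom symbol is uniform given its grandparent. Choosing one below each grandparent shows that no star appears with probability at most

$$\theta=(1-2\eta/v)^{s^{j-2}}.$$

If a star appears, flip track $1$ at the first starred position. This preserves the observation and the probability of the configuration, and it adds $\mathbf e_1$ to the top symbol. So the new densities satisfy $\mathrm{TV}(P_b,P_{b+\mathbf e_1})\le\theta$ for every $b$.

More generally, suppose $\mathrm{TV}(P_b,P_{b+w})\le\theta'$ for all $b$ and all $w$ in a subspace $U$ with $1\le\dim U<k$. Choose:

- a subspace $U'\subset U^s$ of dimension $\dim U+1$;
- a subspace $\mathcal C\subset\mathcal A^s$ of dimension $sk-r$ containing $U'$;
- a linear surjection $\varphi:\mathcal C\to\mathcal A$ that is injective on $U'$.

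Then $\psi(a)=\varphi^{-1}(a)$ is a rule set. Translation by $w\in U'$ maps the rules of $a$ onto those of $a+\varphi(w)$. So the next level satisfies the same hypothesis, with the larger subspace $\varphi(U')$ and the bound $s\theta'$.

After $k-1$ such levels, $V\le s^{k-1}\theta$. Pad with arbitrary rule sets to complete a group. Then $V\le s^{2k}\theta$, which is at most $\delta$ for $j$ large enough.

**Step 4: the threshold.** Fix $t$, and let $E$ be the event that the premise of (6) holds at some $j$, for $Z$ or for $V$. By Step 3 and the choice of $\delta$, the conditional probability of $E$ given any number of initial groups is bounded below by a positive constant. Lévy's zero-one law gives $\Pr(E)=1$.

Thus, almost surely, one of $Z_\ell(t)$ and $V_\ell(t)$ has the claimed decay at every rational $t>0$. They cannot both decay, since $Z_\ell+V_\ell\ge1$. Their monotonicity in $t$ gives a single threshold $t^*$ and extends the conclusion to all $t\ne t^*$.

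Finally, $Z_0(t)\to0$ as $t\to0$, and $V_0(t)\to0$ as $t\to\infty$. Since $\Gamma_0$ is finite and does not depend on $t$, (6) shows that $0<t^*<\infty$. ∎

## SI Appendix 5. The truncated denoiser: proof of Lemma 5

**Accuracy.** Write $y=x_t$. Revealing all the $h_B$ can only lower the optimal loss, and it makes the blocks independent. Hence

$$\mathcal E_t(u^{(\ell)})\le\sum_B\mathbb E\,\big\|\mathbb E[x_B\mid y_B,h_B]-\mathbb E[x_B\mid y_B]\big\|^2. \tag{7}$$

Let $\hat h_B$ be an independent posterior sample of $h_B$ given $y_B$, and let $\pi$ be the law of $h_B$. Two conditional means of $x_B$ are at squared distance at most $2s^\ell$. So each term of (7) is at most

$$s^\ell\Pr(\hat h_B\ne h_B)\le s^\ell\sum_{a\ne a'}\sqrt{\pi_a\pi_{a'}}\,Z_\ell\le s^\ell vZ_\ell .$$

For the bound in $V_\ell$, let $\phi_b$ be the Gaussian density of a noised token $b$. These densities are linearly independent. So there is $c_1>0$, uniform on compact sets of times, such that

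$$\Big\|\sum_b\theta_b\phi_b\Big\|_1\ge c_1\sum_b|\theta_b|\qquad\text{for all real }(\theta_b).$$

Fix $i\in B$. Given $h_B=a$, the joint density of $(y_B,x_i)$ has the form $p_a=\phi_{x_i}(y_i)\,q_a(y_{B\setminus i},x_i)$. Apply the last inequality to $q_a-q_{a'}$ at each value of $y_{B\setminus i}$, and integrate. This gives $\|p_a-p_{a'}\|_1\le2V_\ell/c_1$. The same bound holds between $p_a$ and the mixture $\sum_{a'}\pi_{a'}p_{a'}$.

The mean $\ell^1$ distance between two conditional laws is at most twice the $L^1$ distance between the joint laws. For probability vectors, the squared Euclidean distance is at most the $\ell^1$ distance. So token $i$ contributes at most $4V_\ell/c_1$ to (7). This proves (a).

**Evaluation in small depth.** The likelihood of symbol $b$ at token $i$ is proportional to $\exp(y_{i,b}/(2\sinh t))$. Outside an event of probability $d^{-\omega(1)}$, all coordinates of $y$ lie in $[-\log d,\log d]$.

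Round them to a grid of mesh $d^{-A'}$ using ReLU ramps of width $d^{-2A'}$. The rounding produces exact Boolean values except with probability $d^{1-A'+o(1)}$. Look up the likelihoods, scaled to integers, with relative error $O(d^{-A'})$. This changes each posterior probability by a relative error $O(d^{1-A'})$.

Each coordinate of $u_B^{(\ell)}$ is a ratio of two partition functions, with one token clamped in the numerator. Both are computed by the upward recursion

$$\lambda(a)=\sum_{(b_1,\dots,b_s)\in\psi(a)}\ \prod_{i=1}^s\lambda_i(b_i),$$

followed by an average against the rational prior $\pi$. All integers involved have $d^{O(1)}$ bits.

Unroll $\lfloor\log_sL\rfloor$ levels at a time. Each output is then a sum of at most $v^L=d^{O(1)}$ products of at most $L$ integers. By [19], each such stage and the final division have threshold circuits of constant depth and polynomial size.

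Simulate these circuits by ReLUs and clip the outputs to $[0,1]$. The depth is $O(1+\ell/\log L)$, and the mean squared error is at most $d^{-A}$ when $A'$ is large enough.

**One hidden layer.** Let $\ell=O(\log L)$. Each output is a $[0,1]$-valued function of $(\log d)^{O(1)}$ coordinates, with bounded partial derivatives. Restrict it to the cube on which these coordinates lie in $[-d,d]$, and extend it periodically by reflection.

A tensor-product Fejér mean of degree $d^{O(1)}$ approximates this function uniformly to any prescribed inverse-polynomial accuracy. It is a sum of $\exp((\log d)^{O(1)})$ sinusoids of linear forms, with bounded coefficients.

Replace each sinusoid by a bounded piecewise-linear interpolant with $\exp((\log d)^{O(1)})$ pieces, fine enough to preserve this accuracy on the cube. The result has one hidden ReLU layer and is bounded everywhere by $\exp((\log d)^{O(1)})$. The complement of the cube has probability $e^{-\Omega(d^2)}$, so its contribution to the error is negligible. This proves (b). ∎
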